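# The Reachable Matrices and Worst-Case Stability of a Sparse Quasi-Newton Update Based on Automatic Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparse quasi-Newton method of Cao and An combines exact Hessian–vector products with maximum-determinant matrix completion. When the Hessian is constant, gradient errors affect its matrices only through the update directions. We ask how much harm the directions alone can do, for any fixed member of Broyden's convex family. For a tree pattern on $n\ge3$ vertices, we give an exact answer among the matrices that agree with the Hessian in some direction: one can be driven arbitrarily close to another if and only if the trace–log-determinant potential does not increase. For general patterns, we prove a dichotomy. If the pattern is a disjoint union of cliques, relative eigenvalues in $[1-\epsilon,1+\epsilon]$ stay there. For every other pattern, the smallest one can become exponentially small in $n$ in the worst case. For connected patterns, we determine this worst case within a factor independent of $n$. Consequently, for tree and band patterns, the method can amplify adversarial bounded gradient errors exponentially in $n$ on a quadratic function.

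**Keywords:** sparse quasi-Newton method; matrix completion; automatic differentiation; reachable set; condition number; inexact gradients

**MSC:** 65K05; 90C53; 93B03

## 1. Introduction

Consider the unconstrained optimization problem
$$\min f(x),\quad x\in R^n, \tag{1}$$
where $f$ is smooth and its Hessian is positive definite and sparse. Let $G$ be the graph of the sparsity pattern, and let $F$ consist of the pairs $(i,j)$ such that $i=j$ or $\{i,j\}$ is an edge. We write $\mathcal S$ for the symmetric matrices that vanish outside $F$, and $\mathcal S_+$ for the positive definite matrices in $\mathcal S$.

A quasi-Newton method maintains an approximation $B=H^{-1}$ of the Hessian. Given a direction $\sigma$ and a vector $w$ with $\sigma^Tw>0$, Broyden's convex family replaces $H$ by
$$H^{AD}=H-\frac{Hww^TH}{w^THw}+\frac{\sigma\sigma^T}{\sigma^Tw}+\phi\,vv^T,\qquad v=\sqrt{w^THw}\left(\frac{\sigma}{\sigma^Tw}-\frac{Hw}{w^THw}\right). \tag{2}$$
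The parameter $\phi\in[0,1]$ is fixed throughout this paper. The values $\phi=1$ and $\phi=0$ give the BFGS and DFP updates.

Formula (2) destroys sparsity. Toint [1] and Fletcher [2] imposed sparsity together with the secant equation, but an example of Sorensen [3] shows that this can force ill-conditioning. Yamashita [4] avoided the difficulty by keeping the entries of (2) on $F$ and taking their maximum-determinant completion. Dai and Yamashita [5] proved local superlinear convergence for the whole convex family, using the function $\psi(X)=\operatorname{tr}X-\ln\det X$ of Byrd and Nocedal [6]. Kanamori and Ohara [7] interpreted the update and the completion as information projections and considered iterating them.

Cao and An [8] replaced the gradient difference by the product $w=\nabla^2f(x_{k+1})\sigma$, computed by automatic differentiation. Their update is defined for every direction $\sigma$, and their algorithm takes $\sigma$ to be the step. Such a pair remains exact when the gradient is not, which is why Hessian–vector products are used in stochastic optimization [9]. On a quadratic function, a gradient error merely changes the direction of the update.

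This suggests a question. *If every update uses exact information about one fixed Hessian $A$, how bad can the choice of directions make the approximation?*

For the dense update, the answer is due to Fletcher [10]: the eigenvalues of $AH$ never move away from $1$. For the completed update, the analyses in [4,5,8] control only the sum $\psi(AH)$. To our knowledge, it was not known whether anything more can be controlled. Recent negative results, such as the failure of the DFP method in [11], rely on a Hessian that varies along the iteration.

The main contribution of this paper is to show that the bound given by $\psi$ cannot be improved. Firstly, for every tree pattern with $n\ge3$ and every $A\in\mathcal S_+$, the monotonicity of $\psi$ is the only restriction on moving between matrices $B$ for which $B-A$ is singular (Theorem 1). Trees include the tridiagonal and arrowhead patterns. Secondly, the worst-case eigenvalue bounds are independent of $n$ for disjoint unions of cliques and exponential in $n$ for all other patterns (Theorem 2). Omitting a single edge from the complete graph is enough. Finally, the algorithm of [8] can generate harmful directions itself, either through bounded gradient errors (Theorem 3) or, for trees, with exact gradients of a nearly quadratic function (Theorem 4).

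The proof uses the fact that projections onto a slowly moving subspace lose almost nothing and approximate a parallel transport. This idea comes from the quantum Zeno effect [12,13]. We show that the transport produced by matrix completion has enough curvature to reach a whole level set of $\psi$ within each subspace considered.

The paper is organized as follows. Section 2 gives three lemmas on the completed update. Section 3 determines the reachable matrices for trees. Section 4 treats the conditioning for all patterns, and Section 5 applies the results to the algorithm. Section 6 concludes.

## 2. The Completed Update and Related Properties

Let $X$ be positive definite. Among the positive definite matrices that agree with $X$ on $F$, exactly one has maximum determinant, and it is the only one whose inverse lies in $\mathcal S$ [14]. We call it the *completion* of $X$. It depends continuously on $X$, by the inverse function theorem applied to the gradient of $\ln\det$ on $\mathcal S_+$. Chordality of $G$ makes the completion cheap to compute, but is not needed for these facts.

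Fix $A\in\mathcal S_+$. For $B\in\mathcal S_+$ and $\sigma\ne0$, let $T_\sigma B$ be the inverse of the completion of (2), where $H=B^{-1}$ and $w=A\sigma$. This matrix is continuous in $(\sigma,B)$ and is unchanged when $\sigma$ is rescaled. We say that $B'$ is *reachable* from $B$ if it is a limit of matrices $T_{\sigma_{N-1}}\cdots T_{\sigma_0}B$ with $N\ge0$. By continuity, reachability is transitive.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the coordinate vectors. Define
$$\omega(t)=t-1-\ln t,\qquad d(B,C)=\psi(CB^{-1})-n=\sum_{i=1}^n\omega\big(\lambda_i(CB^{-1})\big),$$
and
$$D(B)=d(B,A),\qquad V_\sigma=\{Z\in\mathcal S: Z\sigma=0\}.$$
The sublevel sets of $d(\cdot,C)$ in $\mathcal S_+$ are compact. The matrices in $A+V_\sigma$ are those that satisfy the tangent condition $B\sigma=A\sigma$.

The first lemma is the constant-Hessian case of the basic estimate in [5,8].

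**Lemma 1.** *Let $B\in\mathcal S_+$ and $C\in\mathcal S_+\cap(A+V_\sigma)$. Put $q=w^THw/\sigma^Tw$ and $b=\sigma^TB\sigma/\sigma^Tw$. Then*
$$d(B,C)-d(T_\sigma B,C)\ge\omega(q)+(1-\phi)v^TCv+\ln\big(1+\phi(bq-1)\big). \tag{3}$$
*The three terms on the right are nonnegative, and their sum vanishes only if $B\sigma=A\sigma$.*

**Proof.** Since $C\sigma=w$, one has $v^TCv=w^THCHw/w^THw-q$. Hence
$$\operatorname{tr}(CH^{AD})=\operatorname{tr}(CH)+1-q-(1-\phi)v^TCv.$$
The ratio $\det H^{AD}/\det H$ is affine in $\phi$. It equals $1/q$ for DFP and $b$ for BFGS, so it equals $(1+\phi(bq-1))/q$. The completion preserves the trace against $C\in\mathcal S$ and does not decrease the determinant. This proves (3).

The Cauchy–Schwarz inequality gives $bq\ge1$. If the right side of (3) vanishes, then $q=1$, and either $v=0$ or $bq=1$. In both cases $Hw$ is parallel to $\sigma$, and $q=1$ gives $Hw=\sigma$. □

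In particular, no update increases $D$. Next, we repeat one direction many times.

**Lemma 2.** *Let $B$ and $C$ be as in Lemma 1. The matrices $B_j=T_\sigma^jB$ satisfy $d(B_j,C)\le d(B,C)$. They have a limit point $\tilde B\in\mathcal S_+\cap(A+V_\sigma)$, and*
$$\big|\operatorname{tr}\big(Z(\tilde B^{-1}-B^{-1})\big)\big|\le\|Z\|\,\|C^{-1}\|\,d(B,C),\qquad Z\in V_\sigma. \tag{4}$$

**Proof.** By Lemma 1, the sequence stays in a compact set, and the right sides of (3) have sum at most $d(B,C)$. They tend to zero, so every limit point lies in $A+V_\sigma$.

With $P=I-\sigma w^T/\sigma^Tw$, Formula (2) reads
$$H^{AD}=PHP^T+\frac{\sigma\sigma^T}{\sigma^Tw}-(1-\phi)vv^T. \tag{5}$$
For $Z\in V_\sigma$, one has $P^TZP=Z$, and the completion preserves the trace against $Z$. Thus the $j$th update changes $\operatorname{tr}(ZH)$ by $-(1-\phi)v_j^TZv_j$. Since $\sum_j(1-\phi)v_j^TCv_j\le d(B,C)$, we obtain (4). □

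We call a vector *full* if none of its components is zero.

**Lemma 3.** *If $G$ is connected, every singular $E\in\mathcal S$ is a limit of matrices in $\mathcal S$ that have a full null vector.*

**Proof.** Let $Eu=0$, where $u\ne0$ is not full. It suffices to find an arbitrarily small perturbation of $E$ in $\mathcal S$ with a null vector of larger support.

Let $U$ be the support of $u$ and $W$ its complement. Adding a small multiple of the identity to $E_{WW}$, we may assume that this block is invertible. Choose an edge $\{i,j\}$ with $i\in U$ and $j\in W$, add $\tau\neq0$ to $E_{ij}$ and $E_{ji}$, and set
$$u'_U=u_U,\qquad u'_W=-\tau u_iE_{WW}^{-1}e_j\ne0.$$
The product of the new matrix with $u'$ vanishes on $W$ and is $O(\tau)$ on $U$. A change of size $O(\tau)$ in the diagonal entries on $U$ makes it zero. □

## 3. The Reachable Matrices for Tree Patterns

In this section, $G$ is a tree with $n\ge2$. For $\eta>0$, we call an update $B\mapsto T_\sigma B$ *$\eta$-small* if $\sigma$ is full and $\|B-A-Z\|<\eta$ for some $Z\in V_\sigma$.

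Fix $\eta$, and let $\mathcal R(B)$ be the closure of the set of matrices obtained from $B$ by finitely many $\eta$-small updates. Being $\eta$-small is an open condition on $B$. Hence $B'\in\mathcal R(B)$ implies $\mathcal R(B')\subseteq\mathcal R(B)$.

A *frame* $p$ assigns to each edge $\gamma$ a nonzero vector $p_\gamma\in R^n$ supported on its two endpoints. We allow at most one $p_\gamma$ to vanish at one of its endpoints, and call the frame *proper* if none does. The matrices
$$Z_\gamma=p_\gamma p_\gamma^T$$
are linearly independent. Let $V(p)$ be their span.

Since $G$ is a tree, a proper frame is orthogonal to a full vector $\sigma$, and every full vector arises in this way. Moreover, $V(p)=V_\sigma$. Indeed, subtracting a combination of the $Z_\gamma$ makes any $Z\in V_\sigma$ diagonal, and a diagonal matrix with a full null vector is zero.

For a positive definite $B\in A+V(p)$, we use two systems of coordinates:
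$$B=A+\sum_\gamma a_\gamma Z_\gamma,\qquad m_\gamma=\operatorname{tr}(Z_\gamma H).$$
The map $a\mapsto m$ is the gradient of $\ln\det B$ on a convex set, and its Jacobian is negative definite. Therefore, $B$ is a smooth function of $(p,m)$. Along any curve of positive definite matrices,
$$\dot D=\operatorname{tr}\big((A-B)\dot H\big). \tag{6}$$
For a fixed frame, this gives $\partial D/\partial m_\gamma=-a_\gamma$. We also use the inner product $\langle X,Y\rangle_H=\operatorname{tr}(XHYH)$.

**Lemma 4.** *Let $p(t)$, $0\le t\le1$, be a piecewise smooth path of frames that is proper except at finitely many $t$. Let $B\in\mathcal S_+\cap(A+V(p(0)))$. Then the equations*
$$\dot m_\gamma=\operatorname{tr}(\dot Z_\gamma H) \tag{7}$$
*have a unique solution $B(t)\in\mathcal S_+\cap(A+V(p(t)))$ on $[0,1]$ with $B(0)=B$. Moreover, $D(B(t))$ is constant and $B(1)\in\mathcal R(B)$.*

**Proof.** We may assume that the path is smooth. Equation (7) says that $\operatorname{tr}(Z_\gamma\dot H)=0$ for all $\gamma$, that is,
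$$\langle Z,\dot B\rangle_H=0,\qquad Z\in V(p(t)). \tag{8}$$
By (6), $D$ is constant. The solution therefore stays in a compact set and exists on $[0,1]$.

Choose $0=t_0<t_1<\dots<t_N\le1$ with gaps $h_j=t_{j+1}-t_j\le h$, with $t_N\ge1-h$, and with $p(t_j)$ proper for $j\ge1$. Put $B_0=B$, and suppose that
$$B_j=A+\sum_\gamma a_\gamma Z_\gamma(t_j)\in\mathcal R(B).$$
Set $C=A+\sum_\gamma a_\gamma Z_\gamma(t_{j+1})$. Since $\mathcal R(B)$ lies in a compact sublevel set of $D$, the matrix $C$ is positive definite for small $h$, and $d(B_j,C)=O(h_j^2)$ uniformly in $j$.

Apply Lemma 2 with the full vector orthogonal to $p(t_{j+1})$, and call the limit point $B_{j+1}$. For small $h$, all the intermediate matrices are within distance $\eta$ of $C$, so $B_{j+1}\in\mathcal R(B)$. By (4), its coordinates are
$$m_\gamma^{j+1}=\operatorname{tr}\big(Z_\gamma(t_{j+1})H_j\big)+O(h_j^2)=m_\gamma^j+h_j\operatorname{tr}\big(\dot Z_\gamma(t_j)H_j\big)+O(h_j^2).$$
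This is Euler's method for (7), with local errors of second order. Hence $B_N\to B(1)$ as $h\to0$. □

We call the map $B\mapsto B(1)$ the *transport* along the path. It is a homeomorphism, and the reversed path gives its inverse.

Let $p^0$ be the frame with $p^0_{\{i,j\}}=e_i+e_j$. For $c>0$, set
$$\mathcal E_c=\{B\in\mathcal S_+\cap(A+V(p^0)):D(B)=c\}.$$
In the coordinates $m$, this is a compact smooth hypersurface with normal vector $a\neq0$. For two edges $\alpha,\beta$ with a common vertex, the vector field
$$Y_{\alpha\beta}=a_\beta\frac{\partial}{\partial m_\alpha}-a_\alpha\frac{\partial}{\partial m_\beta}$$
is tangent to $\mathcal E_c$. The next lemma is the key step. It shows that adjacent edges can exchange error without any decrease of $D$.

**Lemma 5.** *Any two points on a trajectory of $Y_{\alpha\beta}$ in $\mathcal E_c$ are related by transport along a closed path of frames.*

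**Proof.** Assume that the trajectory is not constant. The coordinates $m_\gamma$ with $\gamma\ne\alpha,\beta$ are constant on it. Let $\Gamma$ be the set of points of $\mathcal E_c$ that have these values of $m_\gamma$ and satisfy $(a_\alpha,a_\beta)\ne0$. Then $\Gamma$ is a one-dimensional manifold containing the trajectory.

Write $\alpha=\{r,i\}$ and $\beta=\{r,j\}$. Consider the frames $p(s,t)$ with
$$p_\alpha=e_r+se_i,\qquad p_\beta=e_r+te_j,\qquad s,t>0,$$
and $p_\gamma=p^0_\gamma$ otherwise. Transport along a path in this quadrant preserves $D$ and the $m_\gamma$ with $\gamma\ne\alpha,\beta$. A matrix with $a_\alpha=a_\beta=0$ is a constant solution of (8), so by uniqueness transport also preserves the condition $(a_\alpha,a_\beta)\ne0$. Thus the loops based at $(1,1)$ give a group of homeomorphisms of $\Gamma$.

We claim that no point of $\Gamma$ is fixed by all these loops. Otherwise, the transport of that point is independent of the path. It defines a smooth function $B(s,t)$ satisfying (7) and (8) in each variable.

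Let $Z'_\alpha=\partial_sZ_\alpha$ and $Z'_\beta=\partial_tZ_\beta$. Let $\perp$ denote the component orthogonal to $V(p(s,t))$ for $\langle\cdot,\cdot\rangle_H$. Since $\partial_tB-a_\beta Z'_\beta\in V(p(s,t))$, relation (8) gives
$$\partial_tB=a_\beta(Z'_\beta)^\perp.$$
By (7), one has $\partial_tm_\alpha=0$ and $\partial_sm_\alpha=\operatorname{tr}(Z'_\alpha H)$. Therefore,
$$0=\partial_t\partial_sm_\alpha=-\langle Z'_\alpha,\partial_tB\rangle_H=-a_\beta\kappa,\qquad\text{where }\ \kappa=\big\langle(Z'_\alpha)^\perp,(Z'_\beta)^\perp\big\rangle_H.$$
In the same way, $a_\alpha\kappa=0$. Hence $\kappa=0$ on the whole quadrant.

Now let $s=t\to0$. Since $D$ is constant, $H(s,s)$ has a positive definite limit $H_*$ along a subsequence. Put $X_i=e_re_i^T+e_ie_r^T$, and define $X_j$ similarly. Then
$$Z'_\alpha\to X_i,\qquad Z'_\beta\to X_j,\qquad Z_\alpha\to e_re_r^T,\qquad \frac{Z_\alpha-Z_\beta}{s}\to X_i-X_j.$$
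The matrices $e_re_r^T$, $X_i-X_j$ and $Z_\gamma$, $\gamma\ne\alpha,\beta$, are linearly independent, so $V(p(s,s))$ converges to their span $V_*$. This space contains $X_i-X_j$. It does not contain $X_i$, because each of its elements satisfies $Z_{ri}+Z_{rj}=0$. Thus $X_i$ and $X_j$ have the same nonzero component orthogonal to $V_*$, and
$$\kappa\to\langle X_i^\perp,X_i^\perp\rangle_{H_*}>0.$$
This contradiction proves the claim.

Given $B\in\Gamma$, take a loop that moves it, and contract the loop linearly to $(1,1)$. The images of $B$ form a nonconstant continuous curve in $\Gamma$. Hence the orbit of $B$ has an interior point. Since the group acts by homeomorphisms, every orbit is open. A connected subset of $\Gamma$, such as the trajectory, therefore lies in one orbit. □

The following proposition uses the usual open-orbit argument of geometric control theory [15].

**Proposition 1.** *If $n\ge3$, any two points of $\mathcal E_c$ are related by transport along a closed path of frames.*

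**Proof.** Let $0\ne E\in V(p^0)$, and let $\mu_i$ be the eigenvalues of $A^{-1}E$. The function
$$D(A+\tau E)=\sum_i\omega\big((1+\tau\mu_i)^{-1}\big) \tag{9}$$
increases strictly from $0$ to $\infty$ on the interval of $\tau\ge0$ where $A+\tau E$ is positive definite. Thus $\mathcal E_c$ is homeomorphic to a sphere of dimension $n-2\ge1$, and it is connected. By Lemma 5, it suffices to show that every orbit of the group generated by the flows of the $Y_{\alpha\beta}$ is open.

Suppose that some coefficient $a_\gamma$ vanishes at a point of an orbit. Since $a\ne0$ and $G$ is connected, there are adjacent edges with $a_\alpha\ne0$ and $a_\beta=0$. The derivative of $a_\beta$ along $Y_{\alpha\beta}$ is then $-a_\alpha\,\partial a_\beta/\partial m_\beta$. It is nonzero, because $\partial a/\partial m$ is negative definite. A short flow therefore increases the number of nonzero coefficients. Repeating this, we reach a point where all $a_\gamma\ne0$.

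At that point, a vector $y$ orthogonal to all the $Y_{\alpha\beta}$ satisfies $y_\alpha/a_\alpha=y_\beta/a_\beta$ for adjacent edges, so it is a multiple of $a$. Hence the fields span the tangent space of $\mathcal E_c$. By the inverse function theorem, a composition of $n-2$ of their flows covers a neighborhood of the point. The orbit has an interior point, and so it is open. □

**Theorem 1.** *Let $G$ be a tree with $n\ge3$, and let $A,B,B'\in\mathcal S_+$ with $B-A$ and $B'-A$ singular. Then $B'$ is reachable from $B$ if and only if*
$$D(B')\le D(B).$$
*In this case, for every $\eta>0$, all the updates can be chosen $\eta$-small.*

**Proof.** Necessity follows from Lemma 1. For sufficiency, we may assume that $D(B)>0$. Call a matrix in $\mathcal S_+\setminus\{A\}$ *regular* if it lies in $A+V_\sigma$ for a full $\sigma$.

Every proper frame can be joined to $p^0$ by moving one vector $p_\gamma$ at a time. By Lemma 4 and Proposition 1, any two regular matrices $B_1,B_2$ with $D(B_1)=D(B_2)$ satisfy $B_2\in\mathcal R(B_1)$.

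Suppose next that $B$ is regular, and let
$$J=\{c\in(0,D(B)]:\mathcal E_c\subseteq\mathcal R(B)\}.$$
By the preceding paragraph and compactness, $J$ contains $D(B)$ and is closed in $(0,D(B)]$.

Let $c\in J$ and $B_1\in\mathcal E_c$. Arbitrarily near a full null vector of $B_1-A$, there is a full $\sigma$ with $(B_1-A)\sigma\ne0$. A small change in the diagonal of $B_1$ gives a matrix $C\in\mathcal S_+\cap(A+V_\sigma)$. Lemma 2 then gives a regular matrix in $\mathcal R(B_1)$ that is arbitrarily close to $B_1$. Its value of $D$ is strictly below $c$, by Lemma 1 applied to the first update. Thus every point of $J$ is a limit of smaller points of $J$. Since $J$ is closed, $J=(0,D(B)]$.

For general $B$, Lemmas 3 and 2 show that $\mathcal R(B)$ contains regular matrices arbitrarily close to $B$. Hence it contains every regular matrix with $D<D(B)$. Finally, $B'$ is a limit of such matrices: move it slightly toward $A$, as in (9), and apply Lemma 3. □

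Two consequences follow. The first shows that no different potential function can improve the analysis on these matrices.

**Corollary 1.** *Let $G$ be a tree with $n\ge3$. Suppose that a continuous function $\Psi$ on $\mathcal S_+$ satisfies $\Psi(T_\sigma B)\le\Psi(B)$ for all $B$ and $\sigma$. Then, on the set where $B-A$ is singular, $\Psi$ is a nondecreasing function of $D$.*

**Proof.** On this set, $D(B')\le D(B)$ implies $\Psi(B')\le\Psi(B)$, by Theorem 1 and continuity. □

Let $\lambda_-(c)\le1\le\lambda_+(c)$ be the roots of $\omega(\lambda)=c$. For $c>0$, they satisfy
$$e^{-c-1}<\lambda_-(c)<e^{-c},\qquad\lambda_+(c)>1+c. \tag{10}$$

**Corollary 2.** *Let $G$ be a tree with $n\ge3$, and let $A,B_0\in\mathcal S_+$ with $B_0-A$ singular. Over all sequences of directions and all $k$,*
$$\inf\lambda_{\min}(AH_k)=\lambda_-(D(B_0)),\qquad\sup\lambda_{\max}(AH_k)=\lambda_+(D(B_0)).$$

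**Proof.** By Lemma 1, every eigenvalue of $AH_k$ satisfies $\omega(\lambda)\le D(B_0)$. Conversely, apply Theorem 1 to $B'=A+\tau e_1e_1^T$. The eigenvalues of $A(B')^{-1}$ are $1$, repeated $n-1$ times, and $(1+\tau(A^{-1})_{11})^{-1}$. The last one can be given any positive value. □

## 4. The Worst-Case Conditioning

We now start from a good approximation.

**Assumption 1.** *The matrices $A$ and $B_0=H_0^{-1}$ lie in $\mathcal S_+$, and all eigenvalues of $AH_0$ lie in $[1-\epsilon,1+\epsilon]$, where $0<\epsilon<1$.*

Put $\theta=\omega(1-\epsilon)\ge\epsilon^2/2$. Since $\omega(1+\epsilon)\le\theta$, Assumption 1 gives $D(B_0)\le n\theta$.

**Remark 1.** For a tree with $n\ge3$, deterioration is possible for every Hessian $A\in\mathcal S_+$. Let $H_0=(1-\epsilon)A^{-1}$, and let $\ell$ be a leaf. The direction $e_\ell$ produces
$$B^\epsilon=\frac1{1-\epsilon}\left(A-\epsilon\,\frac{Ae_\ell e_\ell^TA}{A_{\ell\ell}}\right)\in\mathcal S_+. \tag{11}$$
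Here $(B^\epsilon-A)e_\ell=0$ and $D(B^\epsilon)=(n-1)\theta$. By Corollary 2, further updates can produce an eigenvalue below $e^{-(n-1)\theta}$.

For other patterns, we apply Theorem 1 to three vertices at a time. Let $A=I$, let $H$ be block diagonal with respect to a vertex set $W$ and its complement, and let $\sigma$ be supported on $W$. Then $T_\sigma$ changes only the block $W$, where it acts as the update for the induced subgraph. This follows from (2) and the uniqueness of the completion. In particular, if $H$ is diagonal, the direction $e_i$ simply resets $H_{ii}$ to $1$.

**Lemma 6.** *Let $G$ be connected and not complete, and let $A=I$. Let $B,B'\in\mathcal S_+$ be diagonal, each with at least one diagonal entry equal to $1$. If $D(B')\le D(B)$, then $B'$ is reachable from $B$.*

**Proof.** Call a vertex *free* if its diagonal entry is $1$, and *occupied* otherwise.

Let $\{i,j\}$ be an edge with $i$ occupied and $j$ free. Apply Lemma 4 to this edge alone, with a unit vector $p(t)$ turning from $e_i$ to $e_j$. The block is $I+a(t)p(t)p(t)^T$, and $a(t)$ is constant because $D$ is. Thus the two diagonal entries can be interchanged. By shifting entries along paths, the occupied set can be changed into any other set of the same size.

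The graph contains an induced path $Q$ on three vertices. While at least two vertices are occupied, arrange that exactly two occupied vertices lie in $Q$. Theorem 1, applied to $Q$, replaces their entries by a single entry with the same total value of $D$. In the end, we reach the matrix whose inverse has the entry $\lambda_-(D(B))$ at a fixed vertex of $Q$ and ones elsewhere on the diagonal.

All these moves are reversible, and the same reduction applies to $B'$. One more application of Theorem 1 on $Q$ leads from the first reduced matrix to the second. □

Let $\Lambda(G,\epsilon)$ be the infimum of $\lambda_{\min}(AH_k)$ over all $A,B_0$ satisfying Assumption 1, all sequences of directions and all $k$.

**Theorem 2.** *Let $G$ be any graph on $n$ vertices, and let Assumption 1 hold.*

*(a) If every component of $G$ is complete, the eigenvalues of $AH_k$ always remain in $[1-\epsilon,1+\epsilon]$.*

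*(b) For every other $G$,*
$$e^{-n\theta-1}\le\Lambda(G,\epsilon)\le e^{-(n-1)\epsilon^2/32}.$$

*(c) If $G$ is connected and not complete, then*
$$e^{-n\theta-1}\le\Lambda(G,\epsilon)\le e^{-(n-1)\theta}.$$

**Proof.** Part (a) is essentially Fletcher's property [10]. A block diagonal change of variables reduces it to $A=I$. Normalize $\|\sigma\|=1$, and let $P=I-\sigma\sigma^T$. For $\phi=1$, one has $H^{AD}=PHP+\sigma\sigma^T\preceq(1+\epsilon)I$. For $\phi=0$, one has $(H^{AD})^{-1}=PBP+\sigma\sigma^T\preceq(1-\epsilon)^{-1}I$. Since $H^{AD}$ increases with $\phi$, both bounds hold for all $\phi\in[0,1]$. The completion keeps the diagonal blocks and deletes the rest, which preserves the bounds.

The lower bounds in (b) and (c) follow from $D(B_k)\le n\theta$ and (10).

For the upper bounds, take $A=I$ and $H_0=(1-\epsilon)I$. In case (c), the direction $e_1$ gives a diagonal matrix with one free vertex and $D=(n-1)\theta$. By Lemma 6, a matrix whose inverse has the eigenvalue $\lambda_-((n-1)\theta)$ is reachable.

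In case (b), number the vertices so that $1,2,3$ induce a path. Reset $H_{11}$ to $1$, and use Theorem 1 to merge the entries at $2$ and $3$ into vertex $3$. Then, for each $j>3$ in turn, apply the directions $e_1+e_j$ and $e_j$. By (5), the first update gives $H_{11}\le1-\epsilon/4$. The second makes $H$ diagonal again, with $H_{jj}=1$, and does not increase $H_{11}$. Since vertex $2$ is free, Theorem 1 merges the entry at $1$ into vertex $3$ without changing $D$.

At the end, only vertex $3$ is occupied, and
$$D\ge(n-1)\,\omega(1-\epsilon/4)\ge(n-1)\epsilon^2/32.$$
Choosing the root $\lambda_-$ in the last merge proves (b). □

For example, take a tridiagonal pattern with $n=10^4$, the largest dimension tested in [8], and let $\epsilon=0.1$. Then Theorem 2(c) gives $10^{-24}<\Lambda<10^{-23}$. With the same pairs $(\sigma,w)$, the dense update keeps every eigenvalue in $[0.9,1.1]$.

## 5. The Stability of the Algorithm

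So far, the directions were chosen freely. We now tie them to the steps. The method of [8] is the case $\xi_k=0$ of the following algorithm, in which the stopping test is omitted.

**Algorithm 1** (Sparse quasi-Newton algorithm with gradient errors)

- **Step 0.** Choose $x_0\in R^n$ and $B_0=H_0^{-1}\in\mathcal S_+$. Set $k=0$.
- **Step 1.** Set $s_k=-H_k(\nabla f(x_k)+\xi_k)$ and $x_{k+1}=x_k+s_k$, where $\xi_k$ is the gradient error.
- **Step 2.** Let $H_{k+1}$ be the completion of (2) with $H=H_k$, $\sigma=s_k$ and $w=\nabla^2f(x_{k+1})s_k$. If $s_k=0$, keep $H_{k+1}=H_k$.
- **Step 3.** Increase $k$ by one and return to Step 1.

Write $\|x\|_A=(x^TAx)^{1/2}$. Let $f(x)=\frac12x^TAx$, and start at the minimizer $x_0=0$. Define $K(G,\epsilon)$ as the supremum of $\|x_k\|_A$ over all $k$, all $A,B_0$ satisfying Assumption 1, and all error sequences with $\|\xi_j\|_{A^{-1}}\le1$. By homogeneity, errors of size $\delta$ give the worst-case distance $K\delta$.

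**Theorem 3.**

*(a) If every component of $G$ is complete, then $K(G,\epsilon)\le(1+\epsilon)/(1-\epsilon)$.*

*(b) For every $G$, one has $K(G,\epsilon)\le25e^{2n\theta}$.*

*(c) If $G$ is connected and has $\nu\ge2$ pairwise nonadjacent vertices, where $3\nu\le(n-1)\theta$, then $K(G,\epsilon)\ge2^{\nu/2}$.*

*In particular, for fixed $\epsilon$, one has $K=e^{\Theta(n)}$ as $n\to\infty$ for trees and for band patterns of fixed positive half-bandwidth.*

**Proof.** In case (a), Theorem 2(a) gives $\|x_{k+1}\|_A\le\epsilon\|x_k\|_A+1+\epsilon$, which implies the bound.

For (b), put $c=n\theta$, $\lambda=e^{-c-1}$ and
$$\bar H_k=A^{1/2}H_kA^{1/2},\qquad z_k=A^{1/2}x_k+A^{-1/2}\xi_k.$$
Then $\bar H_k\succeq\lambda I$ and $\|z_{k+1}\|\le\|(I-\bar H_k)z_k\|+2$. For $z_k\ne0$, let $\mu_j=z_k^T\bar H_k^jz_k$. Since $A^{1/2}s_k=-\bar H_kz_k$, the number $q$ of Lemma 1 equals $\mu_3/\mu_2$. By the Cauchy–Schwarz inequality,
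$$\lambda\le\frac{\mu_1}{\mu_0}\le\frac{\mu_2}{\mu_1}\le q.$$
Moreover, the ratio $\rho=\|(I-\bar H_k)z_k\|/\|z_k\|$ satisfies
$$\rho^2=1+\frac{\mu_1}{\mu_0}\left(\frac{\mu_2}{\mu_1}-2\right).$$

If $q\le3/2$, then $\rho^2\le1-\lambda/2$, so $\rho\le e^{-\lambda/4}$. If $q>3/2$, then $\rho\le\max(1,q-1)$, and
$$\omega(q)-\ln\max(1,q-1)\ge\omega(3/2)>\frac1{4e}\ge\frac\lambda4.$$
Indeed, $\omega$ increases on $[3/2,2]$. On $[2,\infty)$, the left side is smallest at $q=(3+\sqrt5)/2$, where it exceeds $0.17>\omega(3/2)$.

In both cases, $\rho\le e^{\omega(q)-\lambda/4}$. Lemma 1 now gives
$$\|z_{k+1}\|\le e^{D(B_k)-D(B_{k+1})-\lambda/4}\|z_k\|+2,$$
and this also holds when $z_k=0$. The differences of $D$ telescope, and $\|z_0\|\le1$. Therefore,
$$\|x_k\|_A\le1+\frac{2e^c}{1-e^{-\lambda/4}}\le1+2e^c\left(1+\frac4\lambda\right)\le25e^{2c}.$$

For (c), take $A=I$ and $H_0=(1-\epsilon)I$. Let $M$ be the set of $\nu$ nonadjacent vertices. Let $H^*$ be diagonal, with entries $5$ on $M$ and $1$ elsewhere. Since $\nu<n$ and $\nu\omega(5)<3\nu\le(n-1)\theta$, one reset followed by Lemma 6 shows that $(H^*)^{-1}$ is reachable.

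Any finite sequence of directions $\sigma_0,\dots,\sigma_{N-1}$ can be generated by Algorithm 1. It suffices to prescribe $s_k=\tau\sigma_k$ and to take
$$\xi_k=-\tau B_k\sigma_k-x_k=O(\tau).$$
The matrices $B_k$ do not depend on $\tau$. Hence admissible errors can bring $(x_N,H_N)$ arbitrarily close to $(0,H^*)$.

Suppose first that $(x_N,H_N)=(0,H^*)$. Let $u=\nu^{-1/2}\sum_{i\in M}e_i$, take $\xi_N=u$, and let all later errors be zero. Then $x_{N+1}=-5u$. If $H$ is diagonal with the value $1+h$ on $M$, the direction $u$ gives $H^{AD}=H-huu^T$. No edge joins two vertices of $M$, so the completion is diagonal, with the value $1+h(1-1/\nu)$ on $M$. By induction,
$$x_{N+j+1}=-4(1-1/\nu)^j\,x_{N+j},\qquad j\ge1.$$
For $j\le\nu/2$, the factor has modulus at least $2$. Thus
$$\|x_{N+1+\lfloor\nu/2\rfloor}\|\ge5\cdot2^{\lfloor\nu/2\rfloor}>2^{\nu/2}.$$
These finitely many steps are nonzero, so the strict inequality persists for $(x_N,H_N)$ near $(0,H^*)$.

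Finally, a tree has at least $n/2$ pairwise nonadjacent vertices, and a band pattern of half-bandwidth $l$ has at least $n/(l+1)$. □

The deterioration of the matrices can also occur with exact gradients. As is usual in counterexamples [11,16], we prescribe the iterates first and then fit a function to them. The construction uses the fact that the gradient can be changed at an iterate without changing the Hessian–vector product there.

**Theorem 4.** *Let $G$ be a tree with $n\ge3$. Let $A,B_0,B'\in\mathcal S_+$, with $B_0-A$ and $B'-A$ singular and $D(B')\le D(B_0)$. For every $0<\zeta<\lambda_{\min}(A)$, there are $f\in C^\infty(R^n)$, $x_0$ and $N$ with the following properties.*

*(1) The minimizer of $f$ is $0$. For all $x$, one has $\nabla^2f(x)\in\mathcal S$ and $\|\nabla^2f(x)-A\|\le\zeta$.*

*(2) Algorithm 1 with $\xi_k=0$ satisfies $\nabla^2f(x_k)=A$ for $0\le k\le N$, and $\|B_N-B'\|\le\zeta$.*

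*Moreover, for $B_0=B^\epsilon$ in (11) and a suitable $B'$, one can obtain*
$$\|x_{N+1}\|_A\ge(n-1)\theta\,\|x_N\|_A>0.$$

**Proof.** By Theorem 1, there are $\eta$-small updates with full directions $\sigma_0,\dots,\sigma_{N-1}$ that bring $B_N$ as close to $B'$ as we wish. For small $\tau>0$, choose any $x_N$ with $\|x_N\|\le\tau^N$. For $k<N$, set
$$s_k=\tau^k\sigma_k,\qquad x_k=x_N-\sum_{j=k}^{N-1}s_j,\qquad r_k=-B_ks_k-Ax_k.$$
Then
$$x_k=-\tau^k\big(\sigma_k+O(\tau)\big),\qquad r_k=-\tau^k\big((B_k-A)\sigma_k+O(\tau)\big).$$
We need a function with $\nabla f(x_k)=Ax_k+r_k$.

For each $k<N$ and each vertex $i$, choose an edge $\gamma$ at $i$ on which the restriction $(\sigma_k)_\gamma$ has the largest norm. Put $\rho_{ki}=\|(x_k)_\gamma\|$. Since the update is $\eta$-small and all matrices lie in $\mathcal S$,
$$\big|\big((B_k-A)\sigma_k\big)_i\big|\le\eta\sqrt n\,\|(\sigma_k)_\gamma\|,\qquad\text{so}\qquad\frac{|(r_k)_i|}{\rho_{ki}}\le\eta\sqrt n+O(\tau).$$
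Let $\chi\in C^\infty(R^2)$ equal $1$ near $0$ and vanish outside the disc of radius $1/2$. Define
$$f(x)=\frac12x^TAx+\sum_{k<N}\sum_{i=1}^n g_{ki}(x),\qquad g_{ki}(x)=(r_k)_i\,(x-x_k)_i\;\chi\!\left(\frac{(x-x_k)_\gamma}{\rho_{ki}}\right).$$

The Hessian of $g_{ki}$ lies in $\mathcal S$. Its norm is at most $C_\chi|(r_k)_i|/\rho_{ki}$, where $C_\chi$ depends only on $\chi$. The support of $g_{ki}$ lies in the set
$$\rho_{ki}/2\le\|x_\gamma\|\le3\rho_{ki}/2.$$
All the $\sigma_k$ are full, so $\|(x_k)_\gamma\|$ has exact order $\tau^k$ for every edge $\gamma$ and every $k<N$. For small $\tau$, it follows that $g_{ki}$ vanishes near $0$ and near every $x_j$ with $j\ne k$, $j\le N$. It also follows that each point lies in the supports of at most two functions $g_{ki}$ per edge. Hence
$$\|\nabla^2f(x)-A\|\le2nC_\chi\big(\eta\sqrt n+O(\tau)\big).$$
Choosing first $\eta$, then the directions, and then $\tau$, we obtain (1).

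Near $x_k$, the function $g_{ki}$ is affine with gradient $(r_k)_ie_i$. Thus $\nabla f(x_k)=-B_ks_k$ for $k<N$, and $\nabla^2f(x_k)=A$ for $k\le N$. By induction, Algorithm 1 generates the prescribed points and matrices. This proves (2).

For the last assertion, choose $B'$ as in the proof of Corollary 2, with the eigenvalue $\lambda_+((n-1)\theta)$. By (10), we can make an eigenvalue of $H_NA$ exceed $1+(n-1)\theta$. Take $x_N$ to be a corresponding eigenvector. Since $\nabla f(x_N)=Ax_N$, one has $x_{N+1}=(I-H_NA)x_N$. □

**Remark 2.** Theorem 4 does not contradict the local convergence theorem of [8]. The neighborhood in that theorem depends on $n$ and on the Lipschitz constant of the Hessian, and our construction does not bound this constant.

## 6. Conclusions

We studied the completed Broyden update with exact products of a fixed Hessian. For trees with at least three vertices, the potential $\psi$ alone decides reachability among the matrices that satisfy a tangent condition. For every pattern other than a disjoint union of cliques, small errors in many eigenvalues can be collected into one eigenvalue. For trees and band patterns, this makes the worst-case amplification of gradient errors exponential in the dimension, whereas it is bounded for the dense and diagonal updates.

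These are worst-case results. The directions and errors are chosen adversarially, and we give no bound on the number of updates required. We do not know whether the same deterioration occurs with exact gradients and unit steps on a quadratic function, or whether Theorem 1 holds for every connected pattern that is not complete.
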